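# A Short Proof of Completeness for the Stochastic Gradient MCMC Recipe

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-dynamic Markov chain Monte Carlo (MCMC) samplers are often designed by choosing two matrices, one positive semidefinite and one skew-symmetric. Ma, Chen and Fox showed that this recipe is *complete*: it produces every diffusion that preserves the target and has an integrable probability current. Their proof uses the Fourier transform, and later proofs rely on the Poincaré lemma or on elliptic equations. In this paper, we give a proof whose only tools are Fubini's theorem and the fundamental theorem of calculus. The skew-symmetric matrix is obtained by integrating the current along a half-line, and it is verified by evaluating one double integral in both orders. The argument covers every dimension and needs no smoothness of the current. It also shows that a matrix with a single nonzero row and column always suffices.

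## 1 Introduction

Many scalable methods for Bayesian inference simulate a stochastic differential equation (SDE) that preserves the posterior. Examples include stochastic gradient Langevin dynamics [12], its Riemannian variant [11], and stochastic gradient Hamiltonian Monte Carlo [3]. Ma, Chen and Fox [10] unified these methods by writing the drift in terms of the target, a diffusion matrix $D(z)$, and a skew-symmetric curl matrix $Q(z)$. Their main result [10, Theorem 2] is that a suitable $Q(z)$ exists whenever the stationary probability current is integrable.

As observed in [10], the task is to write a divergence-free vector field as the divergence of a skew-symmetric matrix. The original proof solves this equation in Fourier space. For smooth coefficients, Barp et al. [1] solve it through de Rham cohomology, which removes the integrability assumption and extends the theory to manifolds. Da Costa et al. [5] and Da Costa and Pavliotis [6] also treat the smooth case, and Duffield [8] points to [6] as a simpler alternative to the Fourier argument. These two short proofs, however, quote the existence of the skew-symmetric matrix, which is a case of the Poincaré lemma and is the substance of the theorem. More recently, Lee and Trutnau [9] handled nonsmooth currents by solving a sequence of Poisson equations.

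We show that the integrability assumption makes all of these tools unnecessary. An integrable current can be integrated from $-\infty$ along a coordinate direction. The resulting antiderivative is a superposition of translates of the current, so it is again divergence-free. Its components, divided by the target density, are the entries of $Q(z)$.

The ingredients are classical. Integration along an axis is the *axial gauge* construction of a vector potential, and it underlies the coordinate-by-coordinate proof of the Poincaré lemma [2, §4]. Using a half-line in place of the Coulomb field is the idea of the Dirac string [7]. For two dimensions, the supplement of [10] already illustrates its solution by line integrals from a finite base point. Our contribution is to observe that, with the base point at infinity, this device proves the whole theorem in a few lines under its original hypothesis. The proof is in Sec. 2.2, and Sec. 3.1 compares it with the earlier ones.

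## 2 Completeness by Integration along a Half-Line

We consider a target density $p(z)\propto\exp(-H(z))$ on $\mathbb R^d$, $d\ge1$. We write $\partial_j=\partial/\partial z_j$, and for a matrix field $M$ we set $(\nabla\cdot M)_i=\sum_j\partial_jM_{ij}$. Since the theorem assumes only that the current is integrable, derivatives and divergences are taken in the weak sense, against test functions $\varphi\in C_c^\infty(\mathbb R^d)$. Classical derivatives are treated in Sec. 2.3.

### 2.1 SDEs and Their Stationary Currents

The samplers of interest are Itô diffusions

$$
dz=f(z)\,dt+\sqrt{2D(z)}\,dW(t), \tag{1}
$$

with $D(z)$ positive semidefinite. The recipe of [10] prescribes drifts of the form

$$
f=-(D+Q)\nabla H+\Gamma,\qquad \Gamma=\nabla\cdot(D+Q),\qquad Q^T=-Q. \tag{2}
$$

No regularity conditions are spelled out in [10]. To give the terms of Eq. (2) a meaning, we take $f$ to be locally integrable, and $H$ and $D$ to be locally Lipschitz (for instance, $C^1$).

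The *probability current* of $p$ is the vector field

$$
J=fp-\nabla\cdot(Dp). \tag{3}
$$

If $p$ is stationary, it satisfies the Fokker–Planck equation $\nabla\cdot J=0$, that is,

$$
\int J\cdot\nabla\varphi\,dz=0\qquad\text{for every test function }\varphi. \tag{4}
$$

Indeed, the integral equals $\int\big(f\cdot\nabla\varphi+\sum_{ij}D_{ij}\partial_i\partial_j\varphi\big)p\,dz$. By Itô's formula, this is the time derivative of $\mathbb E\,\varphi(z_t)$ for the stationary process, which is zero.

As in [10], it is enough to find a locally integrable, skew-symmetric $Q$ with

$$
\nabla\cdot(Qp)=J. \tag{5}
$$

To see this, let $M=(D+Q)p$. Eqs. (3) and (5) give $\nabla\cdot M=fp$, so the product rule yields

$$
\Gamma=\nabla\cdot(p^{-1}M)=p^{-1}\,\nabla\cdot M+M\,\nabla(p^{-1})=f+(D+Q)\nabla H,
$$

which is Eq. (2). (The product rule extends from smooth $M$ by mollification, because $p^{-1}$ and its gradient are locally bounded.)

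### 2.2 Constructing the Curl Matrix

We now solve Eq. (5) explicitly. The following statement is [10, Theorem 2], together with a formula for $Q$. The original also assumes that the stationary density is unique, which we do not need.

**Theorem 1.** *Suppose that $p\propto\exp(-H)$ is a stationary density of Eq. (1) and that its current $J$ is Lebesgue integrable. Then Eq. (2) holds with the skew-symmetric matrix*

$$
Q=\frac{v\,e^T-e\,v^T}{p},\qquad\text{where}\quad v(z)=\int_0^\infty J(z-te)\,dt,\quad e=(1,0,\dots,0)^T. \tag{6}
$$

*Proof.* If $\psi$ is continuous with compact support, then $\int_0^\infty|\psi(z+te)|\,dt$ is bounded uniformly in $z$. Since $J$ is integrable,

$$
\int\!\!\int_0^\infty|J(z-te)|\,|\psi(z)|\,dt\,dz=\int|J(z)|\int_0^\infty|\psi(z+te)|\,dt\,dz<\infty .
$$

Hence $v$ is defined almost everywhere and locally integrable, and Fubini's theorem applies below. For a test function $\varphi$, we shift $z$ to $z+te$ and integrate first in $t$, or first in $z$:

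$$
\begin{aligned}
\int v\,\partial_1\varphi\,dz&=\int J(z)\left[\int_0^\infty\partial_1\varphi(z+te)\,dt\right]dz=-\int J\,\varphi\,dz,\\[4pt]
\int v\cdot\nabla\varphi\,dz&=\int_0^\infty\left[\int J(z)\cdot\nabla\varphi(z+te)\,dz\right]dt=0 .
\end{aligned}
$$

The first line uses the fundamental theorem of calculus, and the second uses Eq. (4) for the test function $\varphi(\cdot+te)$. Thus $\partial_1v=J$ and $\nabla\cdot v=0$. Consequently,

$$
\nabla\cdot(Qp)=\nabla\cdot(v\,e^T-e\,v^T)=\partial_1v-(\nabla\cdot v)\,e=J, \tag{7}
$$

which is Eq. (5). ∎

**Remark 1.** The matrix in Eq. (6) is real and vanishes outside its first row and column. The recipe therefore remains complete when $Q$ is specified by $d-1$ functions rather than $d(d-1)/2$. Any other coordinate direction can serve as $e$. For $d=1$, the proof gives $Q=0$ and $J=0$.

**Remark 2.** The proof of Eq. (5) uses only that $J$ is integrable and divergence-free. The divergence form of the recipe, $fp=\nabla\cdot((D+Q)p)$, thus holds without the Lipschitz assumption on $H$ and $D$.

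### 2.3 A Variant for Smooth Coefficients

When the coefficients are smooth, one may want a smooth $Q$, so that Eq. (2) holds at every point. An integral over a half-line need not preserve smoothness. However, Eq. (7) works for *any* divergence-free $v$ with $\partial_1v=J$, so we can start the integration at a finite point and add one correction term. This is the textbook form of the axial gauge, and it recovers the smooth Euclidean result of [1, 5, 6].

**Theorem 2.** *Let $d\ge2$, and suppose that $p\propto\exp(-H)$ is a stationary density of Eq. (1). If $H$, $D$ and $J$ are of class $C^k$, $1\le k\le\infty$, then Eq. (2) holds at every point for some skew-symmetric $Q$ of class $C^k$.*

*Proof.* Fix $a\in\mathbb R$, let $e_2$ be the second coordinate vector, and replace $v$ in Eq. (6) by the $C^k$ field

$$
v^a(z)=\int_a^{z_1}J(t,z_2,\dots,z_d)\,dt-e_2\int_0^{z_2}J_1(a,t,z_3,\dots,z_d)\,dt. \tag{8}
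$$

The second term does not depend on $z_1$, so $\partial_1v^a=J$. Since $\sum_{j\ge2}\partial_jJ_j=-\partial_1J_1$,

$$
\nabla\cdot v^a=J_1(z)-\int_a^{z_1}\partial_1J_1(t,z_2,\dots,z_d)\,dt-J_1(a,z_2,\dots,z_d)=0 .
$$

Eq. (7) now holds with classical derivatives, and hence so does Eq. (2). ∎

Theorem 2 does not require $J$ to be integrable. In the Supplement we show that, for $d\ge2$, smoothness and integrability can be dropped together. Neither extension is used in the proof of Theorem 1.

## 3 Relating the Construction to Earlier Work

### 3.1 Previous Proofs of Completeness

The earlier proofs share the reduction of Sec. 2.1, so we compare only how they solve Eq. (5).

**Fourier transform.** The proof in [10] solves a linear system at each frequency $k$, inverts the transform, and checks separately that the result is real. The multiplier is singular at $k=0$, and for a current that is merely integrable the inversion integral need not converge absolutely. One can give it a meaning as a convolution with the gradient of the Newtonian potential, at the cost of invoking the fundamental solution of the Laplacian. In our proof, the identity $\int_0^\infty\partial_1\varphi(z+te)\,dt=-\varphi(z)$ takes the place of that fundamental solution.

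**Poincaré lemma.** The fact used in [1], [5, Lemma B.1] and [6, Proposition 3.10] is usually proved, for $d\ge2$, with the radial formula

$$
(Qp)_{ij}(z)=\int_0^1t^{d-2}\big[J_i(tz)\,z_j-J_j(tz)\,z_i\big]\,dt .
$$

One differentiates under the integral, applies the chain and product rules, and collects the terms into the $t$-derivative of $t^{d-1}J(tz)$. This calculation needs a differentiable current, and the formula can fail for an integrable one. For example, the planar field $J=|z|^{-5/2}\exp(-|z|^2)\,(-z_2,z_1)^T$ is integrable and divergence-free, yet the radial integral diverges at every $z\ne0$. Reaching Theorem 1 this way takes a further step, such as averaging over the center [4]. Eq. (6) has no center and no weight, and its verification never differentiates $J$.

**Poisson equations.** Lee and Trutnau [9, Theorem 2.7] treat divergence-free fields in $L^s_{\rm loc}$ for $1<s<\infty$. They solve Dirichlet problems on growing balls and join the solutions using harmonic polynomial corrections. Their range excludes the case $s=1$ of Theorem 1. In return, their potential has one more derivative than the current. Eq. (6) offers no such gain, and the completeness theorem does not assert one.

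### 3.2 Curl Matrices of Existing Samplers

We illustrate Eq. (6) on the continuous dynamics of some familiar samplers, assuming in each case that the current is integrable.

**Langevin dynamics.** For the samplers of [11, 12], the drift is $f=-D\nabla H+\nabla\cdot D$. Hence $J=0$, and Eq. (6) returns $Q=0$.

**Hamiltonian dynamics with friction.** As in [3], take $z=(\theta,r)\in\mathbb R^n\times\mathbb R^n$ and $H=U(\theta)+\frac12r^Tr$, with $f=(r,\,-\nabla U-Cr)$ and $D=\mathrm{diag}(0,C)$ for a constant friction matrix $C$. The current is $J=p\,(r,-\nabla U)$. Choosing $e$ to be the $r_1$ direction gives

$$
\frac vp=\big(-1,\ m\,r_2,\ \dots,\ m\,r_n,\ -m\,\nabla U\big),\qquad m=\exp(r_1^2/2)\int_{-\infty}^{r_1}\exp(-t^2/2)\,dt .
$$

For $n=1$, Eq. (6) returns the usual matrix $Q=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. For $n>1$, it returns a state-dependent matrix of rank two that generates the same drift as the usual constant matrix of rank $2n$.

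**Riemann Hamiltonian dynamics.** For scalar $\theta$, the sampler proposed in [10] has the same $H$, with $f=(gr,\ g'-gU'-g^2r)$ and $D=\mathrm{diag}(0,g^2)$. Here $g(\theta)$ is the inverse square root of the metric. The $\theta$-component of the current is $grp$, and integrating it in the $r$ direction gives $-gp$. We obtain $Q=\begin{pmatrix}0&-g\\g&0\end{pmatrix}$, the matrix from which that sampler was designed.

## 4 Conclusion

We proved the completeness theorem of [10] by integrating the stationary current along a half-line. The antiderivative is divergence-free because every translate of the current is, and placing it in one row and one column gives the curl matrix. The proof is the same in every dimension and asks nothing of the current beyond the integrability assumed in the original statement.

## Supplementary Material

### A Completeness without Smoothness or Integrability

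In the setting of Sec. 2.1, the current is always locally integrable. For $d\ge2$, this is enough.

**Theorem 3.** *Let $d\ge2$, and suppose that $p\propto\exp(-H)$ is a stationary density of Eq. (1). Then Eq. (2) holds for some locally integrable, skew-symmetric $Q$ that vanishes outside its first row and column.*

The argument has two steps:

- We average Eq. (8) over its base point, as is done for the radial formula in [4]. This gives an operator that is bounded on $L^1$ of large cubes.
- We approximate $J$ by smooth divergence-free fields and pass to the limit.

*Proof.* Define the linear operator $TJ=\int_0^1v^a\,da$, with $v^a$ as in Eq. (8). Let $K=[-R,R]^d$ with $R\ge1$. Taking absolute values in Eq. (8) and extending both $t$-integrals to $[-R,R]$ gives

$$
\|TJ\|_{L^1(K)}\le(2R+4R^2)\,\|J\|_{L^1(K)}. \tag{S.1}
$$

The mollifications $J_\epsilon$ of $J$ are smooth and divergence-free, and they converge to $J$ in $L^1(K)$ for every $R$. The calculation in the proof of Theorem 2 shows that $\partial_1TJ_\epsilon=J_\epsilon$ and $\nabla\cdot TJ_\epsilon=0$. By Eq. (S.1), $TJ_\epsilon\to TJ$ in $L^1(K)$, so $v=TJ$ satisfies $\partial_1v=J$ and $\nabla\cdot v=0$ weakly. With $Q=(v\,e^T-e\,v^T)/p$, Eq. (7) gives Eq. (5), and therefore Eq. (2). ∎
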